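# How Perilous Is Overreaction?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Von Beringe and Whitmeyer (2024) show that a principal can exploit an agent who overreacts to a known, finite signal with affinely independent posteriors. We ask how far this extends, keeping finitely many states but allowing any signal that rules out no state. For rules that push beliefs away from the prior according to a continuous increasing profile, one integral $T$ settles the matter. If it converges, a single menu, with bounded prizes but possibly unbounded penalties, makes the agent lose in expectation after every informative realization of every signal. If it diverges, there is a signal with a continuum of realizations under which she always overreacts and yet cannot be exploited. With prizes capped at one and a lower bound on the strength of each realization, the loss that the principal can guarantee is exactly $1/(e^T-1)$, whether or not he knows the signal. We also solve the problem for Grether's rule. For a fixed prior and minimum likelihood ratio, inflating log-likelihood ratios by $1+\varepsilon$ guarantees a loss of only $\varepsilon^{(1+o(1))/\varepsilon}$.

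## 1 Exploiting Overreacters

One way to judge an updating rule is to ask what an adversary can do to a person who uses it. Von Beringe and Whitmeyer (2024), henceforth BW, let a principal offer a menu of bets to a privately informed agent. They find that underreaction is safe, whereas an overreacter can be made to lose in expectation. Their principal knows the signal, which has finitely many, affinely independent posteriors. He aims a bet at a belief more extreme than any that the evidence could justify.

Without such a belief, the conclusion can fail. Take two equally likely states and a signal whose Bayesian posterior is uniform on $(0,1)$. Suppose the agent always halves the probability of the less likely state. If a menu has value function $V\ge0$, the realizations below $1/2$ contribute
$$\int_0^{1/2}\Big[V\big(\tfrac x2\big)+\tfrac x2V'\big(\tfrac x2\big)\Big]dx=\tfrac12V\big(\tfrac14\big)$$
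to her expected payoff. The others contribute $\frac12V(\frac34)$. She overreacts with probability one, and no menu hurts her.

In this paper we locate the boundary between BW's result and this example. Throughout, there are finitely many states and all posteriors have full support. We first study rules that move beliefs outward from the prior according to a continuous increasing profile. Imagine a belief that travels outward at a speed equal to the error the agent makes when she holds it. Its *escape time* $T$ is the time it takes to reach the boundary of the simplex. There are two cases.

**Fast overreaction:** The escape time is finite. Then the principal needs to know neither the signal nor the exact rule. One menu with bounded prizes makes the agent lose in expectation after every informative realization.

**Slow overreaction:** The escape time is infinite. Then there is a signal under which she overreacts to every realization and, in every decision problem, earns exactly what a less informed Bayesian earns.

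This is Theorem 3.4. The threshold lies far out. With two equally likely states, an agent who turns log-odds $t>0$ into $t+p\log(1+t)$ is exploitable under every informative signal if and only if $p>1$.

The reason is adverse selection. A bet aimed at an agent who holds some belief by mistake is also accepted by agents with stronger evidence, for whom it is a good bet. To recover what he pays them, the principal must offer a steeper bet, which attracts agents with stronger evidence still. The prizes he needs grow exponentially in travel time, so a finite budget suffices only if the journey ends.

The same reasoning measures the peril. Any expected loss can be scaled up, so we cap the agent's prizes at one. Over signals whose realizations have a given minimum strength, the principal can guarantee exactly $1/(e^T-1)$ (Theorem 3.6). This bound is tight for finite signals and, with enough states, is approached under all of BW's assumptions.

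We also obtain an exact answer for Grether's (1980) overinference, with any prior and any number of states (Theorem 3.7). It can be remarkably small. Take two equally likely states and an agent who inflates log-likelihood ratios by ten percent. Under the symmetric binary signal with likelihood ratio $2$, the principal can take about $0.048$ from her. Over signals whose likelihood ratios are all *at least* $2$, he can guarantee about $8\times10^{-14}$.

Morris and Shin (1997) and Braghieri (2023) characterize when a given misperceived signal is valuable in every decision problem; see also Whitmeyer (2026). BW characterize the systematic distortions that are safe under every signal. We ask which overreacting rules are *unsafe* under every signal, and by how much. Frick, Iijima, and Ishii (2024) and Li and Liu (2026) rank biases by their welfare costs when there are many observations. The latter find that the disadvantage of a small overreaction under sequential sampling may appear only at minute sampling costs.

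Two of our ingredients are familiar. With two states, safety is a market-breakdown condition of the kind studied by Mailath and Nöldeke (2008), Hendren (2013), and Attar, Mariotti, and Salanié (2021). Indeed, our opening example is a relative of Akerlof's (1970). Our worst-case signals leave the principal indifferent among many menus, a device used in robust design by Bergemann and Schlag (2008), Du (2018), and He et al. (2026). To our knowledge, the integral test for updating rules, the signal-free menus, and the exact losses are new.

## 2 Screening With a Limited Budget

The state lies in a finite set $\Theta$ with $n\ge2$ elements. Let $\Delta\subset\mathbb R^n$ be the simplex and $\Delta^\circ$ the set of full-support beliefs. The common prior is $\mu\in\Delta^\circ$. A signal $\pi$ has realizations $s$ in a possibly infinite measurable space. The Bayesian posterior is $x_s$ and the agent's posterior is $\hat x_s$. **We assume throughout that both are measurable and lie in $\Delta^\circ$.**

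A realization is *informative* if $x_s\ne\mu$, and a signal is informative if such realizations have positive probability. Any random belief with mean $\mu$ is the Bayesian posterior of some signal: draw the belief, and then draw the state from it (Kamenica and Gentzkow, 2011).

We identify an action with its payoff vector $a\in\mathbb R^n$. A *menu* is a closed set $A\subset\mathbb R^n$ that is bounded above and contains the outside option $0$. It is *capped* if $a(\theta)\le1$ for all $a\in A$ and all $\theta$. Its value function is $V(y)=\max_{a\in A}a\cdot y$. In a capped menu,
$$a\cdot y\ge0\quad\Longrightarrow\quad-1/y(\theta)\le a(\theta)\le1\ \text{ for all }\theta.\tag{1}$$
Hence the maximum exists on $\Delta^\circ$, and by scaling it exists for every menu.

Events unfold as follows:

1. The state is drawn, and the agent alone sees $s$.
2. The principal offers a menu.
3. The agent picks an action $a_s$ that maximizes $a\cdot\hat x_s$.

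Her *payoff after $s$* is the true conditional expectation $a_s\cdot x_s$, and her *ex ante payoff* is $\mathbb E[a_s\cdot x_s]$. As in BW, ties are broken in the principal's favor. Every bound below that protects the agent holds for any tie-breaking rule.

**Definition 2.1.** The agent can be *exploited* under $\pi$ if some compact menu gives her a negative ex ante payoff. Her *loss* under $\pi$ is the supremum of $-\mathbb E[a_s\cdot x_s]$ over capped menus. The *guaranteed loss* over a class of signals is the infimum of her loss over that class.

By scaling, the first notion is BW's. The guaranteed loss allows the principal to tailor the menu to the signal. A capped menu may contain arbitrarily large penalties, as the logarithmic scoring rule does, but this does not change who can be exploited.

**Remark 2.2.** *The agent can be exploited if and only if her loss is positive.*

*Proof.* A compact menu can be scaled down until it is capped. Conversely, suppose a capped menu $A$ gives payoffs $g_s\le1$ with $\mathbb Eg_s<0$, and offer $A\cap[-M,1]^n$ instead. By (1), the optimal actions are unchanged on $E_M=\{s:\min_\theta\hat x_s(\theta)\ge1/M\}$. The new payoff is therefore at most $g_s$ on $E_M$ and at most $1$ elsewhere. This bound decreases to $g_s$ as $M\to\infty$, so its expectation is eventually negative. ∎

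## 3 Fast Versus Slow Overreaction

Following BW, the agent *overreacts to* $s$ if $x_s=\lambda\mu+(1-\lambda)\hat x_s$ for some $\lambda\in(0,1)$. To say by how much, define the *doubt* left by a belief $y$ as
$$D(y)=\min_\theta\frac{y(\theta)}{\mu(\theta)}.$$
This concave function equals $1$ only at the prior and equals $0$ on the boundary of $\Delta$. For a boundary point $z$, write
$$y_z(r)=r\mu+(1-r)z,\qquad\text{so that}\qquad D(y_z(r))=r.$$
Every belief in $\Delta^\circ\setminus\{\mu\}$ has a unique representation of this form, with $r\in(0,1)$.

**Definition 3.1.** A *profile* is a continuous increasing bijection $\psi:[0,1]\to[0,1]$ with $\psi(r)>r$ on $(0,1)$. The *$\psi$-agent* replaces the Bayesian posterior $y_z(\psi(r))$ by $y_z(r)$. An arbitrary agent *overreacts by at least $\psi$* if $D(x_s)\ge\psi(D(\hat x_s))$ for all $s$. The *escape time* is
$$T(r)=\int_0^r\frac{du}{\psi(u)-u}.$$
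The profile is *fast* if $T(r)<\infty$ for some, equivalently all, $r\in(0,1)$. Otherwise it is *slow*.

Thus $\psi(r)$ is the doubt that the agent ought to have when she has doubt $r$. The $\psi$-agent overreacts to every informative realization. An agent who overreacts by at least $\psi$ need not move along rays, and her errors may depend on the signal or be random. Finiteness of $T$ is Osgood's classical criterion for a solution of $\dot r=r-\psi(r)$ to reach zero.

### 3.1 Some Overreacting Rules

An agent with **Bounded Overconfidence** understates her doubt by at most a constant factor: $\psi(r)\le Cr$. Her profile is slow, however large $C$ is.

Under **Logarithmic Inflation**, there are two equally likely states, and the agent turns log-odds $t\ge0$ in favor of the likelier state into $t+p\log(1+t)$, where $p>0$. Here
$$\psi(r)=\frac2{1+e^t}\qquad\text{when}\qquad r=\frac2{1+e^t(1+t)^p}.$$
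Hence $\psi(r)-r\sim r(\log\frac1r)^p$ as $r\to0$, and the profile is fast exactly when $p>1$.

Under **Grether's Rule** with exponent $\beta>1$ and a correctly weighted prior,
$$\hat x_s(\theta)\propto\mu(\theta)L_s(\theta)^\beta,\qquad\text{where }L_s(\theta)=x_s(\theta)/\mu(\theta).$$
With three or more states this rule generally moves beliefs off their rays, so we treat it separately in §3.3.

### 3.2 Main Results

We build menus from convex functions, as in Savage (1971). For a convex $W$ on $\Delta^\circ$, let $W'(y;d)$ be its one-sided derivative at $y$ in direction $d$. The condition we need is
$$W(\hat x_s)+W'(\hat x_s;x_s-\hat x_s)\le0.\tag{$\star$}$$
It says that a menu which the agent values at $W(\hat x_s)$ is in truth worth at most zero to her.

**Lemma 3.2.** *Let $W:\Delta^\circ\to[0,1]$ be convex and let $q\in(0,1)$. There are capped menus $B$, depending only on $W$, and $B_q$, depending only on $W$ and $q$, such that after any realization satisfying $(\star)$:*

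1. *the payoff from $B$ is at most $-W(\hat x_s)^2$;*
2. *the payoff from $B_q$ is at most $-q/(1-q)$ if $W(\hat x_s)\ge q$, and is zero otherwise.*

*Proof.* For a convex $U:\Delta^\circ\to[0,1]$, let
$$A_U=\{a:a\cdot y\le U(y)\text{ for all }y\in\Delta^\circ\}.$$
This is a capped menu, and its value function is $U$ by the supporting hyperplane theorem. An action $a$ that is optimal at $\hat x_s$ supports $U$ there, so
$$a\cdot x_s\le U(\hat x_s)+U'(\hat x_s;x_s-\hat x_s).\tag{2}$$

Take $B=A_{W^2}$. By the chain rule and $(\star)$, the right side of (2) is at most $W(\hat x_s)^2-2W(\hat x_s)^2$. This proves the first claim.

Next, charge a fee of $q$ for $A_W$ and rescale:
$$B_q=\{0\}\cup\Big\{\frac{a-q\mathbf 1}{1-q}:a\in A_W\Big\}.$$
This menu is capped. If $W(\hat x_s)<q$, the agent takes the outside option. Otherwise she takes the image of an action $a$ that is optimal in $A_W$, with tie-breaking needed only when $W(\hat x_s)=q$. By (2) and $(\star)$, $a\cdot x_s\le0$. ∎

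For a fast profile, the escape time supplies the function $W$.

**Lemma 3.3.** *Let $\psi$ be fast, and put $W(y)=e^{-T(D(y))}$. Then $W$ is convex, takes values in $[0,1]$, and vanishes only at $\mu$. Any agent who overreacts by at least $\psi$ satisfies $(\star)$ after every realization.*

*Proof.* Let $f=e^{-T}$. Since $\psi\le1$, we have $T(1)=\infty$. So $f$ is continuous and decreasing on $(0,1]$ and vanishes only at $1$. On $(0,1)$,
$$f(r)+(\psi(r)-r)f'(r)=0.\tag{3}$$

The tangent to $f$ at $r$ is therefore $r'\mapsto f(r)\frac{\psi(r)-r'}{\psi(r)-r}$. It is nonpositive for $r'\ge\psi(r)$. For $r'<\psi(r)$, on either side of $r$, the monotonicity of $\psi$ gives
$$\log\frac{f(r')}{f(r)}=-\int_r^{r'}\frac{du}{\psi(u)-u}\ \ge\ -\int_r^{r'}\frac{du}{\psi(r)-u}=\log\frac{\psi(r)-r'}{\psi(r)-r}.$$
Thus $f$ lies above its tangents and is convex. As $f$ is decreasing and $D$ is concave, $W$ is convex.

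Now let $r=D(\hat x_s)$. If $r=1$, then $x_s=\hat x_s=\mu$ and $(\star)$ is trivial. Otherwise, for $h\in(0,1)$, concavity gives
$$D\big(\hat x_s+h(x_s-\hat x_s)\big)\ge r+h(\psi(r)-r).$$
Hence $W'(\hat x_s;x_s-\hat x_s)\le(\psi(r)-r)f'(r)$, which equals $-W(\hat x_s)$ by (3). ∎

**Theorem 3.4.** *Fix $\mu$ and a profile $\psi$.*

1. *If $\psi$ is fast, there is a capped menu, depending only on $\mu$ and $\psi$, that gives every agent who overreacts by at least $\psi$ a strictly negative payoff after every informative realization of every signal. Such an agent can be exploited under every informative signal.*
2. *Let $\psi$ be slow, and let $\pi_0$ be any signal whose realizations are all informative. There is a signal $\pi$, whose realizations are also all informative, under which the $\psi$-agent's ex ante payoff from every compact menu equals that of a Bayesian who observes $\pi_0$. In particular, she cannot be exploited under $\pi$.*

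*Proof.* For part 1, take the menu $B$ of Lemma 3.2 with the function $W$ of Lemma 3.3. The payoff is never positive. After an informative realization, $\psi(D(\hat x_s))\le D(x_s)<1$, so $W(\hat x_s)>0$ and the payoff is negative. Now apply Remark 2.2.

For part 2, we let the agent's belief travel for an exponentially distributed time.

**Step 1. The signal.** Draw a posterior $y_z(r_0)$ of $\pi_0$ and, independently, a time $t\ge0$ with density $e^{-t}$. Define $r(t)$ by
$$\int_{r(t)}^{r_0}\frac{du}{\psi(u)-u}=t.$$
Because $\psi$ is slow, $r(t)\in(0,r_0]$ exists for every $t$, and $\dot r=r-\psi(r)$. Put $x_t=y_z(\psi(r(t)))$ and $\hat x_t=y_z(r(t))$. Then
$$\frac{d\hat x_t}{dt}=\hat x_t-x_t.\tag{4}$$
It follows that $e^{-t}x_t=-\frac d{dt}(e^{-t}\hat x_t)$, and so $\int_0^\infty e^{-t}x_t\,dt=y_z(r_0)$. Averaging over $\pi_0$ shows that $x_t$ has mean $\mu$. It is therefore the Bayesian posterior of a signal $\pi$. It never equals $\mu$, and the $\psi$-agent replaces it by $\hat x_t$.

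**Step 2. The payoff.** Fix a compact menu, and condition on the draw from $\pi_0$. The function $v(t)=V(\hat x_t)$ is bounded and Lipschitz. If $a_t$ is any optimal action at $\hat x_t$, then $t'\mapsto v(t')-a_t\cdot\hat x_{t'}$ is minimized at $t'=t$. By (4), at every $t>0$ where $v$ is differentiable,
$$\dot v(t)=a_t\cdot(\hat x_t-x_t)=v(t)-a_t\cdot x_t.$$
Consequently,
$$\int_0^\infty e^{-t}a_t\cdot x_t\,dt=\int_0^\infty e^{-t}\big(v(t)-\dot v(t)\big)dt=v(0)=V(y_z(r_0)).$$
The average of the right side over $\pi_0$ is the Bayesian's payoff, which is nonnegative. ∎

A slow overreacter with this signal wastes her extra information and suffers no further harm. A fast overreacter reaches the boundary by time $T$, and only the probability $e^{-T}$ of traveling longer is missing from the construction. The next lemma shows that this missing probability is all that the principal can use, even when the signal is finite. We read $1/(e^\infty-1)$ as $0$.

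**Lemma 3.5.** *Let $\mu$ lie between boundary points $z_1$ and $z_2$. Suppose that on the ray to $z_j$ the agent updates like the $\psi_j$-agent. Suppose also that $\bar r_1,\bar r_2\in(0,1)$ have the same escape time $\bar T\le\infty$ under $\psi_1$ and $\psi_2$, respectively. For every $\varepsilon>0$ there is a finite signal under which her loss is less than $1/(e^{\bar T}-1)+\varepsilon$ and each of her posteriors is some $y_{z_j}(r)$ with $r<\bar r_j$. The number of realizations depends only on the $\psi_j$, the $\bar r_j$, and $\varepsilon$.*

*Proof.* Work on one ray and drop the index $j$. Choose $\bar r>r_1>\dots>r_{m+1}>0$, and put
$$\hat x_i=y_z(r_i),\qquad x_i=y_z(\psi(r_i)),\qquad c_i=\frac{r_i-r_{i+1}}{\psi(r_i)-r_i},\qquad P_i=\prod_{k<i}\frac1{1+c_k}.$$
For $i\le m$ we have $\hat x_{i+1}-\hat x_i=c_i(\hat x_i-x_i)$. Multiplying by $P_{i+1}$ and rearranging,
$$(P_i-P_{i+1})x_i=P_i\hat x_i-P_{i+1}\hat x_{i+1}.$$

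Take any capped menu and any action $a_i$ that is optimal at $\hat x_i$. Since $a_i\cdot\hat x_{i+1}\le V(\hat x_{i+1})$,
$$(P_i-P_{i+1})\,a_i\cdot x_i\ge P_iV(\hat x_i)-P_{i+1}V(\hat x_{i+1}).$$
Give $x_i$ probability $(P_i-P_{i+1})/(1-P_{m+1})$ for $i=1,\dots,m$. The inequalities telescope, and $0\le V\le1$. Her expected payoff is therefore at least
$$\frac{V(\hat x_1)-P_{m+1}V(\hat x_{m+1})}{1-P_{m+1}}\ \ge\ -\frac1{\prod_{i\le m}(1+c_i)-1}.$$

Hold the endpoints of the grid fixed and let its mesh vanish. Then $\max_ic_i\to0$, and $\sum_ic_i$ is a Riemann sum for the integral of $1/(\psi(u)-u)$ between the endpoints. The product thus converges to the exponential of that integral. With endpoints close enough to $0$ and $\bar r$ and a fine enough grid, the bound exceeds $-1/(e^{\bar T}-1)-\varepsilon$.

Do this on both rays. The two distributions of Bayesian posteriors have means on opposite sides of $\mu$, so some mixture of them has mean $\mu$. That mixture is the required signal. ∎

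A nearly uninformative signal may give the principal almost nothing, so a guarantee requires some minimum strength of evidence. Given one, the two bounds meet.

**Theorem 3.6.** *Fix $\mu$, a profile $\psi$, and $r\in(0,1)$. Over signals with $D(x_s)\le\psi(r)$ for all $s$, the $\psi$-agent's guaranteed loss is*
$$\ell=\frac1{e^{T(r)}-1}.$$
*More precisely:*

1. *One capped menu gives every agent who overreacts by at least $\psi$ a payoff of at most $-\ell$ after every realization of every such signal.*
2. *For every $\varepsilon>0$, there is a finite signal in the class under which the $\psi$-agent's loss is less than $\ell+\varepsilon$. If $n$ is at least some $n_0(\psi,r,\varepsilon)$, its Bayesian posteriors can be taken to be affinely independent.*

*Proof.* If $\psi$ is slow, the menu $\{0\}$ proves part 1. If it is fast, take $W$ from Lemma 3.3 and let $q=e^{-T(r)}$. We have $\psi(D(\hat x_s))\le D(x_s)\le\psi(r)$, so $W(\hat x_s)\ge q$. The menu $B_q$ then gives a payoff of at most $-q/(1-q)=-\ell$.

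For part 2, apply Lemma 3.5 to any chord through $\mu$, with $\psi_j=\psi$ and $\bar r_j=r$. This gives a finite signal $\pi$ with loss less than $\ell+\varepsilon$ and with $D(x_s)<\psi(r)$ for all $s$. Let $n_0$ be its number of realizations.

Suppose $n\ge n_0$. Let $\pi'$ use the same realizations to announce the cell of a partition of $\Theta$ into $n_0$ nonempty sets. Consider the likelihood matrix $\pi^\eta=(1-\eta)\pi+\eta\pi'$. One of its $n_0\times n_0$ minors is a polynomial in $\eta$ that is nonzero at $\eta=1$, and hence at all small $\eta>0$. For such $\eta$, the posteriors are affinely independent and have full support. Both $x_s$ and $\hat x_s$ are continuous in $\eta$ near $0$, so $\pi^\eta$ stays in the class.

Suppose the loss under $\pi^\eta$ were at least $\ell+\varepsilon$ along a sequence $\eta\to0$. For each such $\eta$, take a capped menu with ex ante payoff at most $-\ell-\varepsilon+\eta$. By (1), the chosen actions are bounded, so they converge along a subsequence. Their limits, together with $0$, form a capped menu in which each limit is optimal after the corresponding realization of $\pi$. The resulting ex ante payoff is at most $-\ell-\varepsilon$, a contradiction. ∎

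Knowing the signal is thus worth nothing to the principal in the worst case. Nor does affine independence give a better bound that holds uniformly in the number of states.

### 3.3 Grether's Rule

For Grether's rule we can write down a convex function that satisfies $(\star)$ with equality. For $\Lambda\ge1$, let
$$Q(\Lambda)=\big(1-\Lambda^{1-\beta}\big)^{\beta/(\beta-1)}.$$
Define the *strength* of a realization as
$$\sigma_s=\sum_\theta\hat x_s(\theta)\,Q\Big(\frac{L_s(\theta)}{\min_{\theta'}L_s(\theta')}\Big).$$
It lies in $[0,1)$ and is positive exactly when $s$ is informative.

**Theorem 3.7.** *Fix $\mu$, and let the agent use Grether's rule with $\beta>1$.*

1. *One capped menu gives her a strictly negative payoff after every informative realization of every signal. She can be exploited under every informative signal.*
2. *Let $q\in(0,1)$. Over signals with $\sigma_s\ge q$ for all $s$, her guaranteed loss is exactly $q/(1-q)$. One capped menu secures this loss under all of these signals, and finite signals approach the infimum.*

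*Proof.* Let $\gamma=1-1/\beta\in(0,1)$. For a strictly positive vector $y$, put $b_\theta=y(\theta)/\mu(\theta)$ and
$$W(y)=\sum_\theta\mu(\theta)\Big(b_\theta^\gamma-\min_{\theta'}b_{\theta'}^\gamma\Big)^{1/\gamma}.$$
This function is homogeneous of degree one, and $0\le W\le1$ on $\Delta^\circ$. At $y=\hat x_s$ we have $b_\theta=L_s(\theta)^\beta/Z$, where $Z$ is a normalizing constant. Substituting gives $W(\hat x_s)=\sigma_s$.

**Step 1. $W$ is convex.** For $b,c>0$, let $k(b,c)=\max\{b^\gamma-c^\gamma,0\}^{1/\gamma}$. Its epigraph is
$$\{(b,c,t):t\ge0,\ b\le(c^\gamma+t^\gamma)^{1/\gamma}\}.$$
This set is convex, because the CES function $(c^\gamma+t^\gamma)^{1/\gamma}$ is concave for $\gamma\in(0,1)$. So $k$ is convex, and so is $W=\sum_\theta\mu(\theta)\max_{\theta'}k(b_\theta,b_{\theta'})$.

**Step 2. Condition $(\star)$ holds with equality.** Replacing $\hat x_s$ by $\hat x_s+hx_s$ changes $b_\theta^\gamma$ into
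$$\Big(\frac{L_s(\theta)^\beta}Z+hL_s(\theta)\Big)^\gamma=b_\theta^\gamma+h\gamma Z^{1/\beta}+o(h),$$
since $\beta(\gamma-1)=-1$. The first-order term is the same in every state, so it cancels from the differences that define $W$. As $u\mapsto u^{1/\gamma}$ is locally Lipschitz on $[0,\infty)$, we get $W(\hat x_s+hx_s)=W(\hat x_s)+o(h)$. By homogeneity,
$$W\big((1-h)\hat x_s+hx_s\big)=(1-h)W(\hat x_s)+o(h).$$
This is $(\star)$ with equality. Lemma 3.2 and Remark 2.2 now give part 1 and the menu in part 2.

**Step 3. The bound is tight.** Take a nonempty $E\subsetneq\Theta$ and let $z=\mu(\cdot\mid E)$. The ratio $y_z(r)/\mu$ equals $r+(1-r)/\mu(E)$ on $E$ and $r$ off $E$. The quotient of these two values decreases from $\infty$ to $1$ as $r$ runs through $(0,1)$, and Grether's rule raises it to the power $\beta$. So the rule maps this ray to itself and acts on it through a profile $\psi_E$.

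The function
$$w(r)=W(y_z(r))=\mu(E)\Big[\Big(r+\frac{1-r}{\mu(E)}\Big)^\gamma-r^\gamma\Big]^{1/\gamma}$$
is positive and smooth on $(0,1)$, with limits $1$ at $0$ and $0$ at $1$. By Step 2, $w+(\psi_E(r)-r)w'=0$. Hence $w$ is strictly decreasing, and $-\log w(r)$ is the escape time under $\psi_E$. The point $\bar r$ with $w(\bar r)=q$ has escape time $\log(1/q)$, and $w(r)>q$ for $r<\bar r$.

The same holds for the complement of $E$, and $\mu$ lies between the two conditional beliefs. Lemma 3.5 therefore gives finite signals in the class with loss less than $q/(1-q)+\varepsilon$. ∎

We can restate the result in terms of likelihood ratios.

**Corollary 3.8.** *Fix $\Lambda>1$, and consider signals in which every realization has likelihood ratio at least $\Lambda$ between some pair of states. The guaranteed loss of a Grether agent lies between*
$$Q(\Lambda)\min_\theta\mu(\theta)\qquad\text{and}\qquad\frac{Q(\Lambda)}{1-Q(\Lambda)}.$$
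*For fixed $\mu$ and $\Lambda$, and $\beta=1+\varepsilon$, it is of order $(\varepsilon\log\Lambda)^{1+1/\varepsilon}$ as $\varepsilon\to0$. With two equally likely states it equals $q/(1-q)$, where $q=Q(\Lambda)\Lambda^\beta/(1+\Lambda^\beta)$.*

*Proof.* Let $\Lambda_s=\max L_s/\min L_s$. The function $Q$ is strictly increasing, and a state that maximizes $L_s$ has $\hat x_s(\theta)\ge\mu(\theta)$. Hence
$$Q(\Lambda_s)\min_\theta\mu(\theta)\le\sigma_s\le Q(\Lambda_s),$$
and Theorem 3.7 gives both bounds. Expanding $1-\Lambda^{-\varepsilon}$ shows that $Q(\Lambda)\sim\Lambda^{-1/2}(\varepsilon\log\Lambda)^{1+1/\varepsilon}$. With two equally likely states, $\sigma_s=Q(\Lambda_s)\Lambda_s^\beta/(1+\Lambda_s^\beta)$, which is strictly increasing in $\Lambda_s$. ∎

For $\beta=1.1$ and $\Lambda=2$, the two-state formula gives about $8.3\times10^{-14}$. Under the symmetric binary signal with likelihood ratio $2$, by contrast, the bets $(1,-2^{1.1})$ and $(-2^{1.1},1)$ cost the same agent $(2^{1.1}-2)/3\approx0.048$.

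### 3.4 Fixed Signals and Measured Overreaction

So far we have fixed the rule and varied the signal. Now fix an informative signal. Let $\tau$ be the distribution of its Bayesian posteriors and $K$ the closed convex hull of the support of $\tau$. The mean $\mu$ lies in the relative interior $\operatorname{ri}K$.

The first part of the next result is BW's separation argument (their Lemma 3.3). The second shows that this argument already reaches every realization at which overreaction is necessarily unsafe.

**Proposition 3.9.** *Fix $\mu$ and an informative signal.*

1. *If, with positive probability, the agent overreacts to a realization with $x_s\in K\setminus\operatorname{ri}K$, she can be exploited.*
2. *For every $\varepsilon\in(0,1)$, there is an agent who overreacts to every informative realization with $x_s\in\operatorname{ri}K$, is Bayesian otherwise, and earns at least $1-\varepsilon$ times the Bayesian's ex ante payoff from every compact menu.*

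*Proof.* In part 1, such a realization has $\hat x_s\notin K$, since otherwise $x_s$ would lie in $\operatorname{ri}K$. So some $a$ with rational coordinates satisfies $a\cdot\hat x_s>0>\max_{x\in K}a\cdot x$. There are countably many rational vectors, so one of them does this with positive probability. The menu $\{0,a\}$ exploits the agent.

For part 2, we use Tukey's (1975) halfspace depth,
$$H(z)=\inf_{c\in\mathbb R^n}\tau\{x:c\cdot x\ge c\cdot z\}.$$
It is upper semicontinuous and hence measurable. It is also positive on $\operatorname{ri}K$. Indeed, for $z\in\operatorname{ri}K$, the map $c\mapsto\tau\{x:c\cdot x>c\cdot z\}$ is positive and lower semicontinuous on the compact set of unit vectors parallel to $K$.

For $x\in\operatorname{ri}K\setminus\{\mu\}$, let $z$ be the midpoint between $x$ and the point at which the ray from $\mu$ through $x$ leaves $K$. Put
$$h=\varepsilon H(z)>0,\qquad\hat x=\frac{x+hz}{1+h}.$$
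This is an overreaction.

Fix a compact menu, let $a_0$ be optimal at $\mu$, and put $U(y)=V(y)-a_0\cdot y$. Then $U$ is convex and nonnegative with $U(\mu)=0$, so $U(\hat x)\ge U(x)$. Also, $U\ge U(z)$ on the set $\{y:c\cdot y\ge c\cdot z\}$, where $c+a_0$ is optimal at $z$. Thus $H(z)U(z)\le\int U\,d\tau$. If $a$ is optimal at $\hat x$, the identity $x=(1+h)\hat x-hz$ gives
$$(a-a_0)\cdot x\ge(1+h)U(\hat x)-hU(z)\ge U(x)-\varepsilon\int U\,d\tau.$$
The final bound also holds wherever she is Bayesian. Integrating, her ex ante payoff is at least $(1-\varepsilon)\int V\,d\tau+\varepsilon V(\mu)$, and $V(\mu)\ge0$. ∎

An agent can therefore safely overreact to almost every informative realization if and only if $\tau$ puts no mass on the relative boundary of $K$. This fails for every finite signal, so infinitely many realizations are needed in part 2 of Theorem 3.4. It holds whenever the posteriors have a density.

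#### 3.4.1 Forecast-Error Regressions

Overreaction in surveys is commonly measured by regressing forecast errors on forecast revisions (Coibion and Gorodnichenko, 2015; Bordalo et al., 2020). For an agent who sometimes revises her belief, the analogous slope here is
$$\rho=\frac{\mathbb E[(x_s-\hat x_s)\cdot(\hat x_s-\mu)]}{\mathbb E\|\hat x_s-\mu\|^2}.$$
A Bayesian has $\rho=0$, and an agent who always overreacts has $\rho<0$. The usual mean-squared-error calculation shows that a slope below $-1/2$ is unsafe. That constant cannot be improved.

**Proposition 3.10.** *Fix $\mu$. If $\rho<-1/2$, the agent can be exploited. For every $\rho\in(-1/2,0)$, there are a signal and an agent with slope $\rho$ who overreacts to every realization and cannot be exploited.*

*Proof.* Offer the compact menu of tangents to $\|y-\mu\|^2$ at points of $\Delta$. The ex ante payoff is $(1+2\rho)\,\mathbb E\|\hat x_s-\mu\|^2$, which proves the first claim.

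For the second, use the construction in Theorem 3.4 with the slow profile $\psi(r)=r(3-r)/2$. Let $\pi_0$ be a binary signal whose posteriors both have doubt $1-m$, where $m\in(0,1)$. Solving $\dot r=-r(1-r)/2$ gives
$$\hat x_t-\mu=\frac{e^{t/2}}{1-m+me^{t/2}}\,(\hat x_0-\mu).$$
By that theorem, the agent cannot be exploited, and her payoff from the quadratic menu is $\mathbb E\|\hat x_0-\mu\|^2$. Since $t$ is independent of $\hat x_0$,
$$\frac1{1+2\rho}=\int_0^\infty\frac{dt}{(1-m+me^{t/2})^2}.$$
The right side is continuous in $m$, tends to $1$ as $m\to1$, and diverges as $m\to0$. So $\rho$ takes every value in $(-1/2,0)$. ∎
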